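# Fast Rates Under Adversarial Perturbations: Can Variance Pay for Overfitting?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under squared loss or cross-entropy loss, a class of dimension $d$ can be learned from $n$ examples with excess risk close to $d/n$, even when the model is misspecified. If test inputs may be perturbed within arbitrary sets, the best known bound for regression is of order $\sqrt{dd^*/n}$ up to logarithms, where the dual dimension $d^*$ can be exponential in $d$.

We prove that the fast rates survive arbitrary perturbations. It suffices to run adversarial training on random halves of the sample and average the predictions. The variance of the resulting ensemble at the attacked inputs cancels its overfitting. For squared loss we obtain the optimal rate $d\log(en/d)/n$. We also show, class by class, that every rate $n^{-a}$ with $1/2<a\le1$ attainable in clean, well-specified noisy regression is attainable in agnostic robust regression. For cross-entropy we obtain the optimal rate up to one logarithm, with no bound on weights, inputs or logits. A two-step variant gives high-probability bounds, which are optimal for squared loss.

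## 1 Introduction

Accurate predictors can fail on inputs that an adversary has slightly modified [1]. The usual defense is adversarial training, which minimizes the worst-case loss over the allowed perturbations of each training example [2]. How many examples are needed for such robustness to generalize is a basic statistical question.

One approach bounds the complexity of the robust loss for particular models and norm balls [3]. It cannot work in general. Montasser *et al.* [4] constructed a class of VC dimension one that no rule returning a member of the class can learn robustly. They also gave an improper learner, whose sample complexity involves the dual VC dimension. Montasser [5] recently removed the dual dimension by bagging, and Hanneke and Shaeiri [6] obtained optimal VC rates. These results concern zero-one loss, for which the agnostic rate is $n^{-1/2}$.

For real-valued classes and arbitrary perturbation sets, Attias and Hanneke [7] showed that excess robust squared loss $\varepsilon$ is achievable with
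$$
\tilde O\!\left(\frac{\mathrm{fat}(F,c\varepsilon)\,\mathrm{fat}^*(F,c\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right)\tag{1}
$$
examples. Here $\mathrm{fat}$ and $\mathrm{fat}^*$ are the primal and dual fat-shattering dimensions. Sharper rates are available in well-specified linear and smooth models with structured perturbations [8, 9].

Without an adversary, the curvature of squared loss and cross-entropy reduces $1/\varepsilon^2$ to $1/\varepsilon$. For nonconvex classes this is achieved by mirror averaging [10], the star algorithm [11, 13, 14], or aggregation over an empirical cover [12]. Applying these analyses to the robust loss requires small covers of the robust loss class, which the example of [4] rules out. To our knowledge, it has been open whether fast agnostic rates hold for general classes and arbitrary perturbation sets.

We answer this question using the bias-variance decomposition. The loss of an ensemble is the mean loss of its members minus their variance. Jensen's inequality discards that variance. We keep it, and show that it offsets the gap between the members' training and test losses. The contributions are the following.

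- Bagged adversarial training has excess robust risk bounded by an offset complexity of the *unperturbed* class. The class need not be convex (Theorem 2).
- For squared loss, every polynomial rate between $n^{-1/2}$ (excluded) and $n^{-1}$ transfers from clean estimation to agnostic robust learning (Corollary II).
- For cross-entropy, the excess robust risk is $\tilde O(d/n)$ (Theorem 3).
- A two-step variant improves (1) to $O\big((\mathrm{fat}(F,c\varepsilon)\log(2/\varepsilon)+\log(2/\delta))/\varepsilon\big)$. In terms of pseudo-dimension, it is optimal in every parameter (Theorems 4 and 5).

Several ingredients come from earlier work. Bagging is due to Breiman [18]. Bagging robust risk minimizers, so that an attack on the ensemble stays fixed while the subsample varies, is due to Montasser [5]. Offset complexities come from [19, 13]. Our two-step learner is a variant of the star algorithm, and the passage to high probability adapts martingale arguments from [20, 21]. The new step is Lemma 1, in which subsampling alone produces the negative quadratic term needed for fast rates.

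## 2 Methodology

This section states the upper bounds, first for regression and then for classification. Complete proofs are in Section 6.

### 2.1 Notation

The sample $S$ consists of $n$ independent draws from an arbitrary distribution $P$ on $\mathcal X\times\mathcal Y$. Predictors map $\mathcal X$ into a convex set $\mathcal V$, and $F$ is a class of predictors. Each input has an arbitrary perturbation set $U(x)\ni x$, known to the learner. For a loss $\ell$, define
$$
\ell_U(f;x,y)=\sup_{z\in U(x)}\ell(f(z),y),\qquad R_U(f)=\mathbb E_P\,\ell_U(f;X,Y),\qquad \mathcal E(f)=R_U(f)-\inf_{g\in F}R_U(g).
$$
Thus the attacker sees the final predictor and the label. For a finite multiset $T$ of examples, let $L_T(f)=\sum_{(x,y)\in T}\ell_U(f;x,y)$.

A *base learner* is a deterministic map $T\mapsto h_T$ on finite multisets, including the empty one. Its bagged version is
$$
\bar h_S=2^{-n}\sum_{T\subseteq S}h_T,
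$$
where the sum runs over subsets of indices. *Bagged adversarial training* is the case $h_T\in\arg\min_{f\in F}L_T(f)$, with any tie-breaking rule.

We assume measurability throughout, and we assume that minima are attained. If $L_T$ is only minimized to within $\tau$, the same proofs give an additional term of order $\tau/n$ in Theorems 2 and 4.

Each loss below comes with a *score* $s:\mathcal V\times\mathcal Y\to[0,1]$. For independent uniform signs $\sigma_i$, the offset complexity of $F$ is
$$
\mathfrak R_N(F)=\sup_{z,y,\mu}\ \mathbb E_\sigma\sup_{f\in F}\sum_{i=1}^N\Big(7\sigma_it_i(f)-\tfrac12t_i(f)^2\Big),\qquad t_i(f)=s(f(z_i),y_i)-\mu_i.
$$
The outer supremum is over $z\in\mathcal X^N$, $y\in\mathcal Y^N$ and $\mu\in[0,1]^N$. This quantity does not involve $U$.

On $\mathbb R^N$, write $|\cdot|$ for the Euclidean norm and $\|\cdot\|=|\cdot|/\sqrt N$. The entropy $\mathsf H(F,u)$ is the supremum, over $N,z,y$, of the log covering number of $\{(s(f(z_i),y_i))_i:f\in F\}$ at radius $u$ in $\|\cdot\|$, with centers in that set. Pseudo-dimension and fat-shattering dimension have their usual meanings. The letters $c,C$ denote positive universal constants.

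### 2.2 Case I: Regression with Squared Loss

Let $\mathcal V=\mathcal Y=[0,1]$, $\ell(v,y)=(v-y)^2$ and $s(v,y)=v$. We use the following classical identity.

**Theorem 1** ([15, 16]). *A random prediction $v$ with mean $\bar v$ satisfies*
$$
\mathbb E(v-y)^2=(\bar v-y)^2+\mathbb E(v-\bar v)^2 .
$$

The identity also applies at an attacked input, provided the attack does not depend on the randomness being averaged. It is used in this form by Aboutalebi *et al.* [17, proof of Theorem 2].

To treat both losses together, call $\ell:\mathcal V\times\mathcal Y\to[0,1]$ *curved* if, for every $y$,
$$
|\ell(u,y)-\ell(u',y)|\le2\,|s(u,y)-s(u',y)|\quad\text{for all }u,u'\in\mathcal V,\tag{2}
$$
$$
\mathbb E\,\ell(v,y)-\ell(\bar v,y)\ge\mathbb E\big(s(v,y)-s(\bar v,y)\big)^2\quad\text{for all finitely supported random }v.\tag{3}
$$
Squared loss is curved by Theorem 1.

**Theorem 2.** *For every curved loss and all $F$, $U$, $P$ and $n$, bagged adversarial training satisfies*
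$$
\mathbb E\,\mathcal E(\bar h_S)\le\frac{\mathfrak R_{n+1}(F)}{n+1}.
$$

The proof leaves out each example in turn and fixes the worst attack on the ensemble trained without it. These attacks do not depend on the random subsample. On examples inside the subsample, adversarial training controls the loss. On examples outside it, (3) supplies a negative quadratic term. Together they form the offset process in $\mathfrak R_{n+1}(F)$.

**Corollary I.** *For squared loss, the following bounds hold for all $U$ and $P$.*

| Assumption on $F\subseteq[0,1]^{\mathcal X}$ | Bound on $\mathbb E\,\mathcal E(\bar h_S)$ |
|---|---|
| $F$ has $M$ elements | $49\log M/n$ |
| $F$ lies in a $d$-dimensional vector space | $25d/n$ |
| Pseudo-dimension at most $d$, with $1\le d\le n$ | $Cd\log(en/d)/n$ |
| $\mathsf H(F,u)\le Au^{-p}$, with $0<p<2$ | $C_{A,p}\,n^{-2/(2+p)}$ |

With $U(x)=\{x\}$, the first row says that bagged least squares attains the optimal rate of model-selection aggregation in expectation. We do not know of an earlier proof even of this special case.

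The comparison with clean learning also holds for each individual class. Let $F\subseteq[\frac14,\frac34]^{\mathcal X}$, and define
$$
M_m(F)=\inf_{\tilde f}\ \sup_{P_X,\ f\in F}\mathbb E\|\tilde f-f\|^2_{L_2(P_X)},
$$
where $\tilde f$ uses $m$ examples with $Y\mid X\sim\mathrm{Bernoulli}(f(X))$. This problem has no adversary and no misspecification. The range restriction ensures that its labels are noisy.

**Corollary II.** *Let $A\ge1$ and $\frac12<a\le1$. If $M_m(F)\le Am^{-a}$ for all $m\ge1$, then for all $U$, $P$ and $n$,*
$$
\mathbb E\,\mathcal E(\bar h_S)\le C_a\,A\,n^{-a}.
$$

The clean problem is a special case of the robust one. Hence such a rate is attainable in agnostic robust regression for all $U$ if and only if it is attainable in clean, well-specified regression. The learner needs to know neither $A$ nor $a$.

### 2.3 Case II: Classification with Cross-Entropy Loss

Now let there be $q\ge2$ labels. Predictions are probability vectors, the loss is $-\log v_y$, and bagging averages probabilities. Since the loss is unbounded, we train over the smoothed class
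$$
F_\rho=\{(1-\rho)f+(\rho/q)\mathbf 1:f\in F\}.
$$
Excess risk is still measured against $F$, whose optimal robust risk we assume to be finite.

**Theorem 3.** *Suppose that $\{(x,y)\mapsto f(x)_y:f\in F\}$ has pseudo-dimension at most $d$, where $1\le d\le n$. For all $U$ and $P$, bagged adversarial training over $F_\rho$ with $\rho=d/(2n)$ satisfies*
$$
\mathbb E\,\mathcal E(\bar h_S)\le C\,\frac dn\,\log\frac{en}d\,\log\frac{2eqn}d .
$$
*If all probabilities predicted by $F$ are at least $p_0$, then training over $F$ itself gives this bound with the last factor replaced by $\log(e/p_0)$.*

**Corollary III.** *For all perturbation sets, binary logistic regression in $\mathbb R^D$ is learnable with expected excess robust cross-entropy $O(D\log^2(en)/n)$. For ReLU networks with $W$ weights, $L$ layers and a logistic output, the bound is $O(WL\log W\,\log^2(en)/n)$. Neither statement requires bounded weights or inputs.*

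### 2.4 Two-Step Bagged Adversarial Training

An ensemble can have negative excess risk, so Markov's inequality does not turn Theorem 2 into a high-probability bound. We obtain one by strengthening the base learner and averaging over sample sizes.

> **Algorithm 1: Two-step bagged adversarial training**
>
> **Input:** a sample $S$ of size $n$, with $S_t$ denoting its first $t$ examples.
>
> **Base learner on $T$:**
> 1. Choose $g_1\in\arg\min_{f\in F}L_T(f)$.
> 2. Choose $g_2\in\arg\min_{f\in F}L_T\big((g_1+f)/2\big)$.
> 3. Set $h_T=\frac34g_1+\frac14g_2$.
>
> **Return:** $\hat f=|J|^{-1}\sum_{t\in J}\bar h_{S_{t-1}}$, where $J=\{\lfloor n/2\rfloor+1,\dots,n\}$.

**Theorem 4.** *Let the loss be curved and put $F'=\frac34F+\frac14F$. For all $U$, $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathcal E(\hat f)\le\frac2n\Big(\max_{t\le n}\mathfrak R_t(F')+200\log\frac2\delta\Big).
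$$

**Corollary IV.** *Each of the following holds with probability at least $1-\delta$.*

1. *For squared loss and pseudo-dimension at most $d$, where $1\le d\le n$,*
$$
\mathcal E(\hat f)\le C\,\frac{d\log(en/d)+\log(2/\delta)}n.\tag{4}
$$
2. *For squared loss and $\varepsilon\in(0,1)$, we have $\mathcal E(\hat f)\le\varepsilon$ whenever*
$$
n\ge C\,\frac{\mathrm{fat}(F,c\varepsilon)\log(2/\varepsilon)+\log(2/\delta)}{\varepsilon}.
$$
3. *In the setting of Theorem 3, Algorithm 1 run over $F_\rho$ satisfies (4) with the right side multiplied by $\log(2eqn/d)$.*

## 3 Lower Bound & Discussion

### 3.1 Optimality

The rate (4) cannot be improved, even without an adversary. The need for its logarithm is known [12]. We include a short proof that covers both losses and the confidence parameter.

**Theorem 5.** *For every $d\ge1$ there is a class of pseudo-dimension $d$ with the following property, for $U(x)=\{x\}$ and either loss. For every learner, $n\ge d$ and $0<\delta\le1/16$, some distribution forces excess risk at least*
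$$
c\min\Big\{1,\ \frac{d\log(en/d)+\log(1/\delta)}n\Big\}
$$
*with probability greater than $\delta$. Some distribution also forces expected excess risk at least $cd\log(en/d)/n$.*

Consequently, for small $\varepsilon$ and $\delta$, the worst-case sample complexity of agnostic robust regression with squared loss and pseudo-dimension $d$ is
$$
\Theta\!\left(\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right).
$$

### 3.2 Limitations

For cross-entropy with a fixed number of labels, our upper and lower bounds differ by one logarithm. They match when predicted probabilities are bounded below by a constant. We have not closed the gap in the unrestricted case.

The results concern sample size, and the exact ensemble has $2^n$ members. For squared loss, suppose that the dual class has pseudo-dimension $d^*$. By the uniform law of large numbers for that class, averaging $K$ random members approximates $\bar h_S$ in supremum norm with expected error $O(\sqrt{d^*/K})$. Some dependence of the number of training runs on the dual dimension is unavoidable already in binary classification [5].

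## 4 Conclusion

Arbitrary test-time perturbations do not destroy the fast rates of squared loss and cross-entropy. Adversarial training alone can fail to learn, but its average over subsamples attains these rates, because the variance among the subsample fits offsets their overfitting. For squared loss this determines the worst-case robust sample complexity in terms of pseudo-dimension, up to constants.

## 5 Broader Impact

The guarantees compare a learner with the best robust predictor in a given class, under a specified threat model. They do not imply that this predictor is accurate, or that the threat model covers the attacks met in practice.

## 6 Theorems and Derivations

We use four published results.

**Contraction** [23]. Suppose $|a_i(h)-a_i(h')|\le|b_i(h)-b_i(h')|$ for all $i,h,h'$. Then for every function $\Psi$,
$$
\mathbb E\sup_h\Big[\Psi(h)+\sum_i\sigma_ia_i(h)\Big]\le\mathbb E\sup_h\Big[\Psi(h)+\sum_i\sigma_ib_i(h)\Big].
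$$

**Dudley's bound** [24]. Suppose $W\subseteq\mathbb R^N$ satisfies $\sup_{w\in W}\|w\|\le\gamma$ and has covering numbers $\mathcal N(u)$ in $\|\cdot\|$. Then for $0\le\alpha\le\gamma$,
$$
\mathbb E\sup_{w\in W}\langle\sigma,w\rangle\le4N\alpha+12\sqrt N\int_\alpha^\gamma\sqrt{\log\mathcal N(u)}\,du.
$$

**Entropy bounds** [25, 26]. Let $0<u\le1$. If the score class has pseudo-dimension at most $d$, with $d\ge1$, then $\mathsf H(F,u)\le Cd\log(2/u)$. For $s(v,y)=v$, we also have $\mathsf H(F,u)\le C\,\mathrm{fat}(F,cu)\log(2/u)$.

**Testing bounds** [27, Chapter 2]. Let $f_1,\dots,f_K$, with $K\ge2$, take values in $[\frac14,\frac34]$ and have pairwise $L_2(P_X)$ distances in $[u,D]$. The laws of $m$ Bernoulli-labelled examples then have pairwise KL divergence at most $\frac{16}3mD^2$. By Fano's inequality, every estimator satisfies
$$
\max_j\ \Pr\nolimits_j\big(\|\tilde f-f_j\|_{L_2(P_X)}\ge u/2\big)\ge1-\frac{\frac{16}3mD^2+\log2}{\log K}.\tag{5}
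$$
For $K=2$, the left side is at least $\frac14\exp(-\frac{16}3mD^2)$.

### 6.1 The Leave-One-Out Inequality

Fix examples $(x_i,y_i)_{i\le N}$. Write $\ell_i^U(f)=\ell_U(f;x_i,y_i)$, and let $\bar h_{-i}$ be the bagged predictor trained without example $i$.

**Lemma 1.** *Let the loss be curved, and let the base learner take values in a class $G$. Let $\phi:[-1,1]\to\mathbb R$ be convex and differentiable, with $\frac12\le\phi'\le\frac32$. Suppose that $c_1,\dots,c_N\in[0,1]$ satisfy*
$$
\sum_{i\in T}\phi\big(\ell_i^U(h_T)-c_i\big)\le\tau\qquad\text{for every }T\subseteq[N].\tag{6}
$$
*Then*
$$
\sum_{i=1}^N\phi\big(\ell_i^U(\bar h_{-i})-c_i\big)\le\mathfrak R_N(G)+2\tau .
$$

**Proof:** Fix $\eta>0$. Choose $z_i\in U(x_i)$ such that
$$
\bar\ell_i:=\ell(\bar h_{-i}(z_i),y_i)\ge\ell_i^U(\bar h_{-i})-\eta .
$$
For $h\in G$, define
$$
t_i(h)=s(h(z_i),y_i)-s(\bar h_{-i}(z_i),y_i),\qquad g_i(h)=\phi\big(\ell(h(z_i),y_i)-c_i\big)-\phi(\bar\ell_i-c_i).
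$$
These functions are now fixed. Draw the signs $\sigma$ and set $T=\{i:\sigma_i=-1\}$.

*Examples outside $T$.* Given $\sigma_i=1$, the set $T$ is a uniform subset of $[N]\setminus\{i\}$. So $h_T(z_i)$ has conditional mean $\bar h_{-i}(z_i)$. The tangent inequality for $\phi$, followed by (3), gives
$$
\mathbb E[g_i(h_T)\mid\sigma_i=1]\ge\phi'(\bar\ell_i-c_i)\,\mathbb E\big[\ell(h_T(z_i),y_i)-\bar\ell_i\mid\sigma_i=1\big]\ge\tfrac12\mathbb E[t_i(h_T)^2\mid\sigma_i=1].
$$
Therefore
$$
0\le\mathbb E\sum_i(1+\sigma_i)\Big(g_i(h_T)-\tfrac12t_i(h_T)^2\Big).\tag{7}
$$

*Examples inside $T$.* We have $\ell(h_T(z_i),y_i)\le\ell_i^U(h_T)$, and $\phi$ is increasing. Thus (6) implies
$$
\sum_i(1-\sigma_i)\big(g_i(h_T)+\phi(\bar\ell_i-c_i)\big)\le2\tau .
$$
Taking expectations,
$$
\sum_i\phi(\bar\ell_i-c_i)\le2\tau-\mathbb E\sum_i(1-\sigma_i)g_i(h_T).\tag{8}
$$

*Combining the two.* Add (7) and (8), and bound the value at $h_T$ by a supremum over $G$:
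$$
\sum_i\phi(\bar\ell_i-c_i)\le2\tau+\mathbb E\sup_{h\in G}\sum_i\Big[\sigma_i\Big(2g_i(h)-\tfrac12t_i(h)^2\Big)-\tfrac12t_i(h)^2\Big].
$$
By (2) and $\phi'\le\frac32$, we have $|g_i(h)-g_i(h')|\le3|t_i(h)-t_i(h')|$. Since $|t_i|\le1$, the coefficient of $\sigma_i$ changes by at most $7|t_i(h)-t_i(h')|$ between $h$ and $h'$. Contraction with $\Psi=-\frac12\sum_it_i^2$ bounds the expectation by $\mathfrak R_N(G)$. Finally, let $\eta\to0$. ∎

**Proof of Theorem 2:** Draw $N=n+1$ independent examples and fix $f^*\in F$. Since $h_T$ minimizes $L_T$, condition (6) holds with $\phi(e)=e$, $c_i=\ell_i^U(f^*)$ and $\tau=0$. Lemma 1 gives
$$
\sum_i\ell_i^U(\bar h_{-i})\le\sum_i\ell_i^U(f^*)+\mathfrak R_N(F).
$$
Each term on the left has expectation $\mathbb E R_U(\bar h_S)$. Take expectations, divide by $N$, and take the infimum over $f^*$. ∎

### 6.2 Bounds on the Offset Complexity

Let $w_j\in\mathbb R^N$ be finitely many vectors, and let the numbers $\Lambda_j$ satisfy $\sum_je^{-\Lambda_j}\le1$. For every $\lambda>0$,
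$$
\mathbb E\max_j\Big[\langle\sigma,w_j\rangle-\frac\lambda2|w_j|^2-\frac{\Lambda_j}\lambda\Big]\le0.\tag{9}
$$
Indeed, let $Z$ be the maximum. The bound $\mathbb Ee^{\lambda\langle\sigma,w\rangle}\le e^{\lambda^2|w|^2/2}$ gives $\mathbb Ee^{\lambda Z}\le1$, and Jensen's inequality gives (9).

In this subsection, fix $z,y,\mu$ in the definition of $\mathfrak R_N(F)$ and let $V\subseteq[0,1]^N$ be the set of score vectors. We must bound $\mathbb E\sup_{v\in V}Q(v)$, where
$$
Q(v)=7\langle\sigma,v-\mu\rangle-\tfrac12|v-\mu|^2.
$$
The next estimate is standard [19, 13].

**Lemma 2.** *For $\gamma>0$ and $0\le\alpha\le\gamma$,*
$$
\mathfrak R_N(F)\le C\Big(\mathsf H(F,\gamma)+N\gamma^2+N\alpha+\sqrt N\int_\alpha^\gamma\sqrt{\mathsf H(F,u)}\,du\Big).
$$

**Proof:** Let $\pi v$ be a nearest point to $v$ in a minimal $\gamma$-cover. Since $|v-\mu|^2\ge\frac12|\pi v-\mu|^2-N\gamma^2$,
$$
Q(v)\le\Big[7\langle\sigma,\pi v-\mu\rangle-\tfrac14|\pi v-\mu|^2\Big]+\tfrac12N\gamma^2+7\langle\sigma,v-\pi v\rangle .
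$$
By (9) with $\lambda=1/14$, the expected maximum of the bracket is at most $98\,\mathsf H(F,\gamma)$. The set $\{v-\pi v:v\in V\}$ has radius at most $\gamma$, and its log covering number at any radius $u\le\gamma$ is at most $2\mathsf H(F,u)$. Dudley's bound finishes the proof. ∎

**Proof of Corollary I:** For a class of size $M$, (9) with $\lambda=1/7$ gives $\mathfrak R_N(F)\le49\log M$.

Suppose $V$ lies in a subspace of dimension at most $d$, with orthogonal projection $\Pi$. Split $v-\mu$ into the orthogonal vectors $v-\Pi\mu$ and $\Pi\mu-\mu$. The first contributes at most $\frac{49}2|\Pi\sigma|^2$ to $Q(v)$. The contribution of the second does not depend on $v$ and has nonpositive mean. Hence $\mathfrak R_N(F)\le49d/2$.

For the third row, apply Lemma 2 with $\alpha=\gamma=d/n$. For the fourth, apply it with $\alpha=0$ and $\gamma=n^{-1/(2+p)}$. Theorem 2 then gives all four bounds. ∎

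**Proof of Corollary II:** By Theorem 2, it suffices to show $\mathfrak R_N(F)\le C_aAN^{1-a}$. If $N<10^6$, this follows from $\mathfrak R_N(F)\le7N$. Otherwise set
$$
m=\lfloor10^{-6}N\rfloor,\qquad u_k^2=9A(2^km)^{-a}\quad(k\ge0).
$$
Let $V_k$ be a maximal $u_k$-separated subset of $V$ in $\|\cdot\|$.

*Step 1: local entropy.* We use Fano's inequality to relate risk and entropy, as in [28]. We claim that for every $w\in\mathbb R^N$ and $r\ge0$,
$$
\#\{v\in V_k:\|v-w\|\le r\}\le\exp\big(43\cdot2^kmr^2+2\big).\tag{10}
$$
Suppose this set has $K\ge2$ elements. Apply (5) with $2^km$ examples, $P_X$ the empirical measure of $z_1,\dots,z_N$, $u=u_k$ and $D=2r$. Since $M_{2^km}(F)<u_k^2/8$, the right side of (5) is less than $\frac12$. Rearranging gives (10).

*Step 2: weights on chains.* Let $\pi_kv$ be a nearest point to $v$ in $V_k$. Put $w_0=\pi_0v-\mu$ and $w_k=\pi_kv-\pi_{k-1}v$ for $k\ge1$, so that $\|w_k\|\le2u_{k-1}$.

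Order $V_0$ by increasing distance from $\mu$. If $\pi_0v$ is its $j$-th element, set $\Lambda_0(v)=\log(2j^2)$. By (10),
$$
\Lambda_0(v)\le86m\|w_0\|^2+5 .
$$
Given $\pi_{k-1}v$, inequality (10) leaves at most $e^{b_k}$ possibilities for $\pi_kv$, where $b_k=173\cdot2^kmu_{k-1}^2$. Here we used $2^kmu_{k-1}^2\ge2$. For each $k$, the numbers $\Lambda_0(v)+b_1+\dots+b_k$ therefore satisfy the hypothesis of (9), indexed by the distinct chains $(\pi_0v,\dots,\pi_kv)$.

*Step 3: summation.* Apply (9) at level $k$ with $\lambda_k=2^{k/2}/28$. This gives random variables $Z_k$ with $\mathbb EZ_k\le0$ such that, for all $v$,
$$
\langle\sigma,w_k\rangle\le\frac{\lambda_k}2N\|w_k\|^2+\frac{\Lambda_0(v)+b_1+\dots+b_k}{\lambda_k}+Z_k .
$$
Sum over $0\le k\le k_1$. Using $\sum_{k\ge j}\lambda_k^{-1}\le4/\lambda_j$ and $\langle\sigma,v-\pi_{k_1}v\rangle\le Nu_{k_1}$, we get
$$
\langle\sigma,v-\mu\rangle\le\Big(\frac N{56}+9632\,m\Big)\|w_0\|^2+C+CN\sum_{k\ge0}2^{k/2}u_k^2+Nu_{k_1}+\sum_{k\le k_1}Z_k .
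$$
The coefficient of $\|w_0\|^2$ is at most $N/28$. After multiplication by $7$, that term is at most
$$
\tfrac N4\|w_0\|^2\le\tfrac12|v-\mu|^2+\tfrac N2u_0^2,
$$
and the first part cancels the quadratic term of $Q(v)$. Take the supremum over $v$, take expectations, and let $k_1\to\infty$:
$$
\mathbb E\sup_vQ(v)\le C+CN\sum_{k\ge0}2^{k/2}u_k^2\le C_aAN^{1-a}.
$$
The series converges because $a>\frac12$. ∎

### 6.3 Cross-Entropy

**Proof of Theorem 3:** Let $\mathcal V$ be the set of probability vectors with all coordinates at least $p_0$. Put $B=\log(e/p_0)\ge1$, and define
$$
\ell(v,y)=-\frac{\log v_y}B\in[0,1],\qquad s=\ell/2 .
$$
Condition (2) is immediate. For (3), let $g=\ell(v,y)-\ell(\bar v,y)\in[-1,1]$. By concavity,
$$
\mathbb Ee^{-g}=\mathbb E(v_y/\bar v_y)^{1/B}\le1.
$$
Since $e^{-g}\ge1-g+g^2/3$ on $[-1,1]$, we obtain $\mathbb Eg\ge\mathbb Eg^2/3\ge\mathbb E(g/2)^2$. So this normalized loss is curved.

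The score is a strictly monotone function of $f(x)_y$, so the score class has pseudo-dimension at most $d$. Apply Theorem 2 and Lemma 2 with $\alpha=\gamma=d/n$. Multiplying by $B$ bounds the expected excess cross-entropy by $CBd\log(en/d)/n$. This proves the second assertion.

For the first, apply this bound to $F_\rho$ with $p_0=\rho/q$. Smoothing preserves pseudo-dimension. It raises each loss value by at most $-\log(1-\rho)\le2\rho=d/n$, so $\inf_{F_\rho}R_U\le\inf_FR_U+d/n$. ∎

**Proof of Corollary III:** Write $f(x)_y=(1+e^{-yg(x)})^{-1}$ for $y=\pm1$. Splitting a shattered set by label shows that the pseudo-dimension in Theorem 3 is at most twice that of the logits $g$. The latter is at most $D+1$ for affine logits and $O(WL\log W)$ for ReLU networks [22]. Theorem 3 applies when the resulting bound $d$ is at most $n$. Otherwise the uniform prediction, whose loss is $\log2$, suffices. ∎

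### 6.4 High Probability

**Proof of Theorem 4:** Fix $f^*\in F$ and put $\phi(e)=e+e^2/41$. This function meets the requirements of Lemma 1.

*Step 1: midpoints.* By (2) and (3),
$$
\mathbb E\ell(v,y)-\ell(\bar v,y)\ge\tfrac14\mathrm{Var}(\ell(v,y)).
$$
So the midpoint of two predictions with losses $a$ and $b$ has loss at most
$$
\Gamma(a,b)=\frac{a+b}2-\frac{(a-b)^2}{16}.
$$
On $[0,1]^2$, $\Gamma$ is increasing in each argument. Taking suprema over perturbations therefore gives
$$
\ell_i^U\big((f+g)/2\big)\le\Gamma\big(\ell_i^U(f),\ell_i^U(g)\big).\tag{11}
$$

*Step 2: the base learner satisfies (6).* Fix $T$, and let all sums in this step run over $T$. Set
$$
a_i=\ell_i^U(g_1),\qquad b_i=\ell_i^U\big((g_1+g_2)/2\big),\qquad c_i=\ell_i^U(f^*).
$$
The choice of $g_1$ gives $\sum a_i\le\sum c_i$. The choice of $g_2$, together with (11), gives
$$
\sum b_i\le\sum\Gamma(a_i,c_i)\le\sum c_i-\frac1{16}\sum(a_i-c_i)^2 .
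$$
The predictor $h_T$ is the midpoint of $g_1$ and $(g_1+g_2)/2$. By (11), the quantity $\Delta_i=\frac{a_i+b_i}2-\ell_i^U(h_T)$ lies in $[(a_i-b_i)^2/16,\,1]$. With $e_i=\ell_i^U(h_T)-c_i$, it follows that
$$
\sum e_i\le-\sum\Big(\frac{(a_i-c_i)^2}{32}+\Delta_i\Big).
$$
Also $e_i=(a_i-c_i)+\frac{b_i-a_i}2-\Delta_i$, so $|e_i|\le|a_i-c_i|+3\sqrt{\Delta_i}$. By Cauchy–Schwarz,
$$
e_i^2\le41\Big(\frac{(a_i-c_i)^2}{32}+\Delta_i\Big).
$$
Hence $\sum\phi(e_i)\le0$, which is (6) with $\tau=0$ and $G=F'$.

*Step 3: two martingales.* Let $\lambda=1/100$, and let $(\xi_t)$ be a finite adapted sequence with $|\xi_t|\le2$. Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, the process
$$
\exp\sum_t\big(\lambda\xi_t-\lambda^2\xi_t^2-\lambda\,\mathbb E[\xi_t\mid\text{past}]\big)
$$
is a supermartingale. Thus, with probability at least $1-\delta/2$,
$$
\sum_t(\xi_t-\lambda\xi_t^2)\le\sum_t\mathbb E[\xi_t\mid\text{past}]+100\log(2/\delta).\tag{12}
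$$

For $t\in J$, write $f_t=\bar h_{S_{t-1}}$ and $D_t=\ell_t^U(f_t)-\ell_t^U(f^*)$. Applying (12) to $-D_t$ in the natural order gives
$$
\sum_{t\in J}\big(R_U(f_t)-R_U(f^*)\big)\le\sum_{t\in J}(D_t+\lambda D_t^2)+100\log(2/\delta).\tag{13}
$$

Now reverse time. Let $\mathcal G_t$ be generated by the unordered multiset $S_t$ and the ordered examples $t+1,\dots,n$. These $\sigma$-fields increase as $t$ decreases, and $D_t$ is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, example $t$ is a uniform element of $S_t$. By Step 2 and Lemma 1,
$$
\mathbb E[\phi(D_t)\mid\mathcal G_t]\le\mathfrak R_t(F')/t .
$$
Since $\sum_{t\in J}1/t\le1$, applying (12) to $\phi(D_t)$ in reverse order gives
$$
\sum_{t\in J}\big(\phi(D_t)-\lambda\phi(D_t)^2\big)\le\max_{t\le n}\mathfrak R_t(F')+100\log(2/\delta).\tag{14}
$$

For $|e|\le1$ we have $\phi(e)^2\le1.05e^2$, and therefore $\phi(e)-\lambda\phi(e)^2\ge e+\lambda e^2$. Combining (13) and (14), with probability at least $1-\delta$,
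$$
\sum_{t\in J}\big(R_U(f_t)-R_U(f^*)\big)\le\max_{t\le n}\mathfrak R_t(F')+200\log(2/\delta).
$$
The robust risk is convex by (3), and $|J|\ge n/2$. This proves the stated bound relative to $f^*$. Let $R_U(f^*)$ decrease to $\inf_FR_U$. The events on which that bound fails increase, so their union also has probability at most $\delta$. ∎

**Proof of Corollary IV:** For both scores, suppressing $y$,
$$
\big|s(\tfrac34u+\tfrac14v)-s(\tfrac34u'+\tfrac14v')\big|\le|s(u)-s(u')|+|s(v)-s(v')|.
$$
For the logarithmic score this holds because a ratio of two sums of positive terms lies between the termwise ratios. Hence $\mathsf H(F',u)\le2\mathsf H(F,u/2)$.

Apply Theorem 4 and Lemma 2, whose bound increases with $N$. For part 1, take $\alpha=\gamma=d/n$. For part 2, take $\alpha=\gamma$ equal to a small constant multiple of $\varepsilon$ and use the fat-shattering entropy bound. For part 3, argue as in part 1 with the normalized loss of Section 6.3, multiply by $B$, and add the smoothing cost $d/n$. ∎

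### 6.5 The Lower Bound

**Proof of Theorem 5:** Let
$$
F=\{\tfrac14+\tfrac12\mathbf 1_W:W\subseteq\mathbb N,\ |W|\le d\},
$$
with labels $Y\mid X\sim\mathrm{Bernoulli}(f(X))$ for some $f\in F$. For cross-entropy, read $f(x)$ as the probability of label $1$. The pseudo-dimension is $d$ in both cases. Excess squared risk equals $\|\tilde f-f\|_{L_2(P_X)}^2$, and excess cross-entropy is at least twice this by Pinsker's inequality.

Let $k\ge256$ be the smallest integer with $k\log k\ge43n/d$. Then $1/k\ge cd\log(en/d)/n$. Take $P_X$ uniform on $d$ blocks of $k$ points, and let $W$ contain one point from each block.

A Hamming ball of radius $d/2$ in $[k]^d$ has at most $2^dk^{d/2}$ elements. So there are $K$ choices of $W$, any two differing in at least $d/2$ blocks, with $\log K\ge\frac38d\log k$. The corresponding squared distances lie in $[\frac1{4k},\frac1{2k}]$. Moreover,
$$
\frac{16}3\cdot\frac n{2k}+\log2\le\Big(\frac1{16}+\frac18\Big)d\log k\le\frac12\log K .
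$$
By (5), some choice of $W$ forces squared error at least $1/(16k)$ with probability at least $\frac12$. This also proves the assertion in expectation.

For the confidence term, put mass $\theta=\min\{1,\frac3{4n}\log\frac1{8\delta}\}$ on the point $1$ and the rest on the point $2$. The choices $W=\varnothing$ and $W=\{1\}$ have squared distance $\theta/4$. By the two-point testing bound, one of them forces squared error at least $\theta/16$ with probability at least $\frac14e^{-4n\theta/3}\ge2\delta$. For $\delta\le1/16$ we have $\log\frac1{8\delta}\ge\frac14\log\frac1\delta$. The larger of the two lower bounds gives the theorem. ∎
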